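\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
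\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short proof of the equivalence between overparametrized\\ shallow neural networks and generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Tieplova and Barbier proved that a fully trained, overparametrized two-layer Bayesian network, learning from a matched teacher, has asymptotically the same free entropy as a noisy generalized linear model. We give a short proof of their theorem, with weaker hypotheses and a smaller error bound. The free entropy is a Lipschitz function of the law of the teacher's outputs. In both models these outputs are conditionally Gaussian, so it suffices to compare two covariance matrices entry by entry. The proof needs no interpolation, no Nishimori identity and no concentration of the free entropy. A separate short argument extends the equivalence to $n=o(d\min\{d,p\})$ samples, where the input dimension $d$ and the width $p$ diverge.
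\end{abstract}

\section{Introduction}
How much can a neural network (NN) learn from a limited number of examples, whatever the training algorithm? The teacher-student set-up makes this question precise. The responses are produced by a random network, and the best student is the Bayesian one who knows the architecture and the law of the weights. The information that the data carry about the teacher is then determined by the free entropy, the average logarithm of the normalization of the posterior.

When all layers are large, the non-linear activation makes this quantity hard to compute. Gaussian equivalence principles suggest replacing the activation by a linear function plus independent noise. They were proved for networks with frozen hidden weights \cite{Goldt,HuLu}, and conjectured in \cite{CKZ} for networks in which all weights are learned. Camilli, Tieplova and Barbier \cite{CTB} proved such an equivalence for two layers. It reduces the network to a generalized linear model (GLM), for which rigorous formulas are available \cite{GLM}.

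The proof in \cite{CTB} and its refinement in \cite{CTBB} are the only ones we know. Both interpolate between two inference problems and differentiate the free entropy along the path. The derivative contains the log-partition function multiplied by sums over pairs of samples. Bounding it requires cancellations within these sums, as well as a concentration theorem for the log-partition function, which has a long proof of its own.

Here we never work with the posterior. Up to sign and normalization, the free entropy is the entropy of the responses given the inputs. Because of the label noise, this entropy changes little when the teacher's outputs are moved a little. It is therefore enough to realize the outputs of the two teachers close to each other on one probability space, and we do so by driving both with the same Gaussian vector. Section~\ref{sec:proof} and the two short appendices contain the whole proof of the main theorem of \cite{CTB}. Sections~\ref{sec:sharper} and~\ref{sec:gen} give complements on which that proof does not rely.

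\paragraph{Notations} Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a symmetric matrix $\bM\succeq0$, $\sqrt{\bM}$ is its positive semidefinite square root. We write $\V$ for the variance, $h$ for the differential entropy in nats, and $Z$ for a standard Gaussian variable. The constant $C$ may change from line to line. It depends only on the activation, the readout and the noise variance, never on $n,d,p$.

\section{Setting and main results}
\subsection{The shallow network in the teacher-student set-up}
The model is that of \cite{CTB}. The inputs $\bX=(\bX_\mu)_{\mu\le n}$ are i.i.d.\ $\cN(0,I_d)$, and we set $\bx_\mu:=\bX_\mu/\sqrt d$. The teacher's weights $\btheta^*=(\ba^*,\bW^*)\in\R^p\times\R^{p\times d}$ have i.i.d.\ standard Gaussian entries, and $\bw_1^*,\dots,\bw_p^*$ denote the rows of $\bW^*$. The dataset $\cD_n=\{(\bX_\mu,Y_\mu)\}_{\mu\le n}$ is generated by
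\begin{align}\label{eq:model}
Y_\mu=f(S_\mu;\bA_\mu)+\sqrt\Delta\,Z_\mu\,,\qquad S_\mu:=\frac1{\sqrt p}\sum_{i=1}^p a_i^*\,\varphi(\bw_i^{*}\cdot\bx_\mu)\,.
\end{align}
Here $\Delta>0$, the $Z_\mu$ are standard Gaussian, the $\bA_\mu$ have a common law $P_A$, and all sources of randomness are independent. We call $\bS=(S_\mu)_{\mu\le n}$ the \emph{outputs} and $\bY=(Y_\mu)_{\mu\le n}$ the \emph{responses}. Our hypotheses are the following.
\begin{description}
\item[A1)] The activation $\varphi$ is odd and $C^1$, with $|\varphi'|\le c$.
\item[A2)] There is a constant $B$ such that, for $P_A$-almost every $\bA$, the readout $f(\,\cdot\,;\bA)$ is bounded by $B$ in absolute value and is $B$-Lipschitz.
\end{description}
They are implied by those of \cite{CTB}, where $\varphi''$, $\varphi'''$ and $f''$ must also exist and be bounded.

Let $P_{\rm out}(\,\cdot\mid s)$ be the density of $f(s;\bA)+\sqrt\Delta Z$, and let $D\btheta$ be the standard Gaussian law of the student's weights $\btheta=(\ba,\bW)$. The partition function and the free entropy are
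\begin{align}
\cZ(\cD_n):=\int D\btheta\prod_{\mu=1}^nP_{\rm out}\Big(Y_\mu\,\Big|\,\frac1{\sqrt p}\sum_{i=1}^pa_i\varphi(\bw_i\cdot\bx_\mu)\Big)\,,\qquad \bar f_n:=\frac1n\E\log\cZ(\cD_n)\,.
\end{align}

\subsection{The equivalent generalized linear model}
Define\footnote{The statement of \cite[Theorem 1]{CTB} has $\epsilon^2$ in place of $\epsilon$ in this definition. This is a misprint: the GLM there has noise $\sqrt\epsilon\,\xi_\mu^*$, as here, and the proof uses $\rho^2+\epsilon=\E\varphi(Z)^2$.}
\begin{align}\label{eq:rhoeps}
\rho:=\E\varphi'(Z)=\E[Z\varphi(Z)]\,,\qquad \epsilon:=\E\varphi(Z)^2-\rho^2=\E(\varphi(Z)-\rho Z)^2\,.
\end{align}
The GLM has the same inputs and the same channel, but different outputs:
\begin{align}
Y_\mu^\circ=f(S^\circ_\mu;\bA_\mu)+\sqrt\Delta\,Z_\mu\,,\qquad S_\mu^\circ:=\rho\,\bv^*\cdot\bx_\mu+\sqrt\epsilon\,\xi_\mu^*\,,
\end{align}
where $\btheta^{\circ*}=(\bv^*,\bxi^*)\sim\cN(0,I_{d+n})$. With $\cD_n^\circ=\{(\bX_\mu,Y^\circ_\mu)\}_{\mu\le n}$, we set
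\begin{align}
\cZ^\circ(\cD_n^\circ):=\int D\bv D\bxi\prod_{\mu=1}^nP_{\rm out}\big(Y^\circ_\mu\mid\rho\,\bv\cdot\bx_\mu+\sqrt\epsilon\,\xi_\mu\big)\,,\qquad \bar f_n^\circ:=\frac1n\E\log\cZ^\circ(\cD^\circ_n)\,.
\end{align}
In each model the partition function is the conditional density of the responses given the inputs. Hence
\begin{align}\label{eq:entropy}
\bar f_n=-\frac1n\,h(\bY\mid\bX)\,,\qquad \bar f_n^\circ=-\frac1n\,h(\bY^\circ\mid\bX)\,.
\end{align}

\subsection{Results}
\begin{theorem}[Free entropy equivalence]\label{thm:main}
Under A1) and A2), for all $n,d,p\ge1$,
\begin{align}\label{eq:main}
|\bar f_n-\bar f_n^\circ|\le C\sqrt{\frac np+\frac n{d^2}+\frac1d}\;\le\; C\sqrt{\Big(1+\frac nd\Big)\Big(\frac np+\frac n{d^{3/2}}+\frac1{\sqrt d}\Big)}\,.
\end{align}
\end{theorem}
The second inequality holds term by term, and its right-hand side is the bound of \cite[Theorem~1]{CTB}. That theorem is thus recovered in full. The same is true of \cite[Corollary~2]{CTB}:

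\begin{corollary}[Mutual information equivalence]\label{cor:MI}
Under A1) and A2), the bounds \eqref{eq:main} also hold for $\frac1n|I(\btheta^*;\cD_n)-I(\btheta^{\circ*};\cD_n^\circ)|$.
\end{corollary}

These bounds are useful only when $n\ll p$. A better coupling of the outputs removes this restriction.

\begin{theorem}[A larger scaling regime]\label{thm:sharper}
Under A1) and A2), for all $n,d,p\ge1$,
\begin{align}
|\bar f_n-\bar f_n^\circ|+\frac1n\big|I(\btheta^*;\cD_n)-I(\btheta^{\circ*};\cD_n^\circ)\big|\le C\delta_n\,,\qquad \delta_n:=\sqrt{\Big(1+\frac nd\Big)\Big(\frac1p+\frac1d\Big)}\,.
\end{align}
\end{theorem}
Note that $\delta_n\to0$ exactly when $d,p\to\infty$ and $n=o(d\min\{d,p\})$.

Finally, let $\cE_n:=\E(Y_{\rm new}-\E[Y_{\rm new}\mid\cD_n,\bX_{\rm new}])^2$ be the Bayes-optimal generalization error on a fresh sample from the same teacher, and let $\cE_n^\circ$ be its analogue for the GLM. At fixed $d,p$, both are non-increasing in $n$.

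\begin{theorem}[Comparison of generalization errors]\label{thm:gen}
Under A1) and A2), for all $n,d,p\ge1$ and all integers $0\le j\le n$,
\begin{align}
|\cE_n-\cE_n^\circ|\le\big(\cE^\circ_{n-j}-\cE^\circ_{n+j}\big)+C\sqrt{\frac{n\delta_n}{j+1}}\,.
\end{align}
\end{theorem}
If $\delta_n\to0$, the choice $j=\lfloor n\sqrt{\delta_n}\rfloor$ makes the last term at most $C\delta_n^{1/4}$. So $|\cE_n-\cE_n^\circ|\to0$ unless the error of the GLM itself jumps within a window of $o(n)$ samples, that is, at a phase transition. Theorem~3 of \cite{CTB} is stated without this proviso, although its proof notes that an exchange of limit and derivative fails at a phase transition. We make no claim at such points.

\subsection{Related works}
\paragraph{Reductions of fully trained networks} The equivalence was predicted with the replica method by Cui, Krzakala and Zdeborov\'a \cite{CKZ}, and first proved in \cite{CTB}, in a regime where $n\ll p$. Camilli, Tieplova, Bergamin and Barbier \cite{CTBB} reached the proportional regime and any depth, using a second interpolation inside the first. For one hidden layer their bound vanishes when $n=o(\min\{d,p\}^{3/2})$. Theorem~\ref{thm:sharper} enlarges this range for bounded readouts, but we do not treat deep networks. The regime $p\asymp d$, $n\asymp d^2$, where our bound ceases to vanish, is studied with statistical physics methods in \cite{Maillard,BCNPS}.

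\paragraph{Continuity of entropy} Polyanskiy and Wu \cite{PW} showed, in their work on interference channels, that the entropy of a vector smoothed by Gaussian noise is Lipschitz in Wasserstein distance. Lemma~\ref{lem:entropy} and its proof are their Proposition~5, adapted to our channel.

\paragraph{Gaussian approximation of random networks} Basteri and Trevisan \cite{BT} coupled an untrained network to its Gaussian limit through square roots of covariance matrices, for a fixed set of inputs. They used the inequality of van Hemmen and Ando \cite{vHA} that appears below as Lemma~\ref{lem:sqrt}. Hermite expansions of network kernels \cite{DFS} and the linearization of kernel matrices in high dimension \cite{ElKaroui} are also well known. Our contribution is to see that these tools, combined with \cite{PW} and with the dependence on $n$ tracked, settle the learning problem in which all weights are trained. Section~\ref{sec:sharper} follows Stein's method for Gaussian functionals \cite{Chatterjee,NPR}. See \cite{CFP} for the averaging of Stein kernels over independent summands, and \cite{Favaro} for applications of Stein's method to networks.

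\paragraph{Generalization error} Section~\ref{sec:gen} uses weakly observed test samples, as in \cite{GLM,CTB}, and the expansion of mutual information at low signal-to-noise ratio \cite{GSV}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\subsection{The coupled model}
Given $(\bX,\bW^*)$, the vector $\bS$ is linear in $\ba^*$. Given $\bX$, the vector $\bS^\circ$ is linear in $(\bv^*,\bxi^*)$. Under these conditionings they are centered Gaussian vectors, with respective covariances
\begin{align}
K_{\mu\nu}:=\frac1p\sum_{i=1}^p\varphi(\bw_i^*\cdot\bx_\mu)\varphi(\bw_i^*\cdot\bx_\nu)\,,\qquad K^\circ_{\mu\nu}:=\rho^2\,\bx_\mu\cdot\bx_\nu+\epsilon\,\mathbf 1_{\{\mu=\nu\}}\,.
\end{align}
Take one vector $\bg\sim\cN(0,I_n)$, independent of everything else, and put
\begin{align}\label{eq:coupling}
\tilde\bS:=\sqrt{\bK}\,\bg\,,\qquad\tilde\bS^\circ:=\sqrt{\bK^\circ}\,\bg\,.
\end{align}
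Given $\bX$ alone, $\tilde\bS$ has the law of $\bS$ and $\tilde\bS^\circ$ has the law of $\bS^\circ$. We call any pair with this property a \emph{coupling}. The hidden weights are not revealed to the student: we conditioned on them only to build \eqref{eq:coupling}.

\subsection{Lemmata}
We use two general inequalities, proved in Appendices~\ref{app:entropy} and~\ref{app:sqrt}. For any random vector $\bS$ in $\R^n$, let $\cH(\bS)$ be the entropy of $(f(S_\mu;\bA_\mu)+\sqrt\Delta Z_\mu)_{\mu\le n}$, with $(\bA_\mu,Z_\mu)_{\mu\le n}$ independent of $\bS$. It depends only on the law of $\bS$.

\begin{lemma}[Continuity of entropy]\label{lem:entropy}
Under A2), any two random vectors $\bS,\bS'$ in $\R^n$ defined on the same space satisfy
\begin{align}
|\cH(\bS)-\cH(\bS')|\le\frac{2B^2\sqrt n}{\Delta}\,\E\|\bS-\bS'\|\,.
\end{align}
\end{lemma}

\begin{lemma}[Square roots]\label{lem:sqrt}
If $\bM\succeq0$ and $\bN\succeq\epsilon I_n$ with $\epsilon>0$, then $\|\sqrt\bM-\sqrt\bN\|_F^2\le\epsilon^{-1}\|\bM-\bN\|_F^2$.
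\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
The only computation specific to the network is the following.

\begin{lemma}[Covariances]\label{lem:cov}
Let $\bar\bK:=\E[\bK\mid\bX]$. Under A1),
\begin{align}
\E\|\bK-\bar\bK\|_F^2\le9c^4\,\frac{n^2}p\,,\qquad\E\|\bar\bK-\bK^\circ\|_F^2\le c^4\Big(\frac{8n}d+\frac{64n^2}{d^2}\Big)\,.
\end{align}
\end{lemma}
\begin{proof}
By A1), $|\varphi(z)|\le c|z|$ and $|\rho|\le c$. For $\mu\ne\nu$ write $s=\|\bx_\mu\|$, $t=\|\bx_\nu\|$ and $r=\bx_\mu\cdot\bx_\nu/(st)$. The norm and direction of a standard Gaussian vector are independent, so $s,t,r$ are independent. Moreover $ds^2$ and $dt^2$ are $\chi^2_d$ variables, and $r$ is distributed as one coordinate of a uniform unit vector. Thus
\begin{align}\label{eq:moments}
\E s^2=1\,,\qquad\E(s-1)^2\le\E(s^2-1)^2=\frac2d\,,\qquad\E r^2=\frac1d\,,\qquad\E r^4=\frac3{d(d+2)}\,.
\end{align}

\emph{Fluctuations.} Given $\bX$, every entry $K_{\mu\nu}$ is an average of $p$ i.i.d.\ terms with second moment at most $3c^4\|\bx_\mu\|^2\|\bx_\nu\|^2$. Since $\E\|\bx_\mu\|^4=1+2/d\le3$, we get $\E(K_{\mu\nu}-\bar K_{\mu\nu})^2\le9c^4/p$. This is the first bound.

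\emph{Diagonal entries.} We have $\bar K_{\mu\mu}=\E_Z\varphi(sZ)^2$ and $K^\circ_{\mu\mu}=\E\varphi(Z)^2+\rho^2(s^2-1)$. Factoring the difference of squares gives $|\varphi(sZ)^2-\varphi(Z)^2|\le c^2Z^2|s^2-1|$. Hence $|\bar K_{\mu\mu}-K^\circ_{\mu\mu}|\le2c^2|s^2-1|$, and the second moment is at most $8c^4/d$.

\emph{Off-diagonal entries.} Let $H_0=1,\ H_1(z)=z,\dots$ be the orthonormal Hermite polynomials. Recall that $\E H_j(Z)H_k(Z')=r^j\mathbf 1_{\{j=k\}}$ for jointly Gaussian standard variables $Z,Z'$ with correlation $r$. With $b_j(s):=\E_Z[\varphi(sZ)H_j(Z)]$ we have $b_0=0$, because $\varphi$ is odd. Therefore
\begin{align}
\bar K_{\mu\nu}-K^\circ_{\mu\nu}=\big(b_1(s)b_1(t)-\rho^2st\big)\,r+\sum_{j\ge2}b_j(s)b_j(t)\,r^j\,.
\end{align}
By Parseval's identity $\sum_jb_j(s)^2\le c^2s^2$, so the series is at most $c^2st\,r^2$ in absolute value. The function $b_1(s)=\E_Z[Z\varphi(sZ)]$ is $c$-Lipschitz with $b_1(1)=\rho$, so $|b_1(s)-\rho s|\le2c|s-1|$. Together with $|b_1(t)|\le ct$, this yields
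\begin{align}
|\bar K_{\mu\nu}-K^\circ_{\mu\nu}|\le2c^2\big(t|s-1|+s|t-1|\big)|r|+c^2st\,r^2\,.
\end{align}
By independence and \eqref{eq:moments}, the right-hand side has $L^2$ norm at most $(4\sqrt2+\sqrt3)c^2/d\le8c^2/d$. Summing over all entries gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma~\ref{lem:entropy} at fixed $\bX$ and then average over $\bX$. By \eqref{eq:entropy}, every coupling satisfies
\begin{align}\label{eq:key}
|\bar f_n-\bar f_n^\circ|\le\frac{2B^2}{\Delta\sqrt n}\,\E\|\tilde\bS-\tilde\bS^\circ\|\le\frac{2B^2}{\Delta}\Big(\frac1n\E\|\tilde\bS-\tilde\bS^\circ\|^2\Big)^{1/2}.
\end{align}
If $\epsilon>0$ we use \eqref{eq:coupling}. Since $\bK^\circ\succeq\epsilon I_n$ and $\bK-\bar\bK$ is centered given $\bX$, Lemmas~\ref{lem:sqrt} and~\ref{lem:cov} give
\begin{align}
\frac1n\E\|\tilde\bS-\tilde\bS^\circ\|^2=\frac1n\E\big\|\sqrt\bK-\sqrt{\bK^\circ}\big\|_F^2&\le\frac{\E\|\bK-\bar\bK\|_F^2+\E\|\bar\bK-\bK^\circ\|_F^2}{n\epsilon}\nonumber\\
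&\le\frac{64c^4}\epsilon\Big(\frac np+\frac n{d^2}+\frac1d\Big)\,.
\end{align}
This is \eqref{eq:main} with $C=16B^2c^2/(\Delta\sqrt\epsilon)$.

If $\epsilon=0$, then $\varphi(z)=\rho z$ by \eqref{eq:rhoeps}. Given $\ba^*$, the vector $\sum_ia_i^*\bw_i^*$ has the law of $\|\ba^*\|\bv^*$. So $\tilde\bS^\circ:=\bS^\circ$ and $\tilde\bS:=\|\ba^*\|\bS^\circ/\sqrt p$, with $\ba^*$ independent of $(\bX,\bv^*)$, form a coupling. As in \eqref{eq:moments},
\begin{align}\label{eq:linear}
\frac1n\E\|\tilde\bS-\tilde\bS^\circ\|^2=\rho^2\,\E\Big(\frac{\|\ba^*\|}{\sqrt p}-1\Big)^2\le\frac{2c^2}p\,,
\end{align}
and \eqref{eq:key} concludes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:MI}]
Let $\Psi(s)$ be the entropy of $P_{\rm out}(\,\cdot\mid s)$. The weights are independent of $\bX$, and the responses are independent given the weights and $\bX$. Hence
\begin{align}\label{eq:MI}
\frac1nI(\btheta^*;\cD_n)=-\bar f_n-\frac1n\sum_{\mu=1}^n\E\Psi(S_\mu)\,,
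\end{align}
and likewise for the GLM. Lemma~\ref{lem:entropy}, with $n=1$ and deterministic arguments, shows that $\Psi$ is $2B^2/\Delta$-Lipschitz. By Cauchy--Schwarz, the last terms of \eqref{eq:MI} for the two models differ by at most the middle member of \eqref{eq:key}.
\end{proof}

\section{Proof of Theorem \ref{thm:sharper}}\label{sec:sharper}
Let $\cW(\bX)$ be the infimum of $\E[\|\tilde\bS-\tilde\bS^\circ\|\mid\bX]$ over couplings, that is, the $1$-Wasserstein distance between the laws of $\bS$ and $\bS^\circ$ given $\bX$. Optimizing the coupling at each $\bX$ in \eqref{eq:key} and \eqref{eq:MI} bounds the left-hand side in Theorem~\ref{thm:sharper} by $C\,\E\cW(\bX)/\sqrt n$. It therefore suffices to prove the following.

\begin{proposition}[Distance between the outputs]\label{prop:W}
Under A1), $\E\cW(\bX)\le C\sqrt n\,\delta_n$.
\end{proposition}

We need two classical facts. The first is Kantorovich--Rubinstein duality \cite{Villani}: $\cW(\bX)$ is the supremum of $\E[\ell(\bS^\circ)-\ell(\bS)\mid\bX]$ over $1$-Lipschitz functions $\ell$. By mollification we may take $\ell$ smooth with bounded second derivatives. The second is the Gaussian covariance identity \cite{BGH}: if $F,G\in C^1(\R^d)$ have bounded gradients and $\bw,\bw'$ are i.i.d.\ $\cN(0,I_d)$, then
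\begin{align}\label{eq:covid}
{\rm Cov}(F(\bw),G(\bw))=\int_0^1\E\big[\nabla F\big(u\bw+\sqrt{1-u^2}\,\bw'\big)\cdot\nabla G(\bw)\big]\,du\,.
\end{align}

\begin{proof}[Proof of Proposition \ref{prop:W}]
For $\epsilon=0$ the claim follows from \eqref{eq:linear}, so let $\epsilon>0$. The idea is to replace $\bK$ by a matrix with the same mean and smaller off-diagonal fluctuations:
\begin{align}
T_{\mu\nu}:=\frac{\bx_\mu\cdot\bx_\nu}p\sum_{i=1}^p(a_i^*)^2\,\varphi'(\bw^*_i\cdot\bx_\nu)\int_0^1\E_{\bw'}\varphi'\big((u\bw^*_i+\sqrt{1-u^2}\,\bw')\cdot\bx_\mu\big)\,du\,.
\end{align}
Expectations in \eqref{eq:stein} and \eqref{eq:path} are at fixed $\bX$. Let $\Phi\in C^1(\R^n)$ have a bounded gradient. Apply \eqref{eq:covid} in the variable $\bw_i^*$, with $F=\varphi(\bw_i^*\cdot\bx_\mu)$, which is centered, and $G=\Phi(\bS)$. Multiplying by $a_i^*/\sqrt p$, averaging over the other weights and summing over $i$, we get
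\begin{align}\label{eq:stein}
\E[S_\mu\Phi(\bS)]=\sum_{\nu=1}^n\E[T_{\mu\nu}\,\partial_\nu\Phi(\bS)]\,.
\end{align}

Let $\bS_\tau:=\cos\tau\,\bS+\sin\tau\sqrt{\bK^\circ}\,\bg$ for $\tau\in[0,\pi/2]$. By \eqref{eq:stein} and Gaussian integration by parts in $\bg$,
\begin{align}
\frac d{d\tau}\E\ell(\bS_\tau)&=\sin\tau\cos\tau\sum_{\mu,\nu}\E\big[(K^\circ_{\mu\nu}-T_{\mu\nu})\,\partial_\mu\partial_\nu\ell(\bS_\tau)\big]\nonumber\\
&=\cos\tau\;\E\big[\nabla\ell(\bS_\tau)\cdot(\bK^\circ-\bT)(\bK^\circ)^{-1/2}\bg\big]\,.\label{eq:path}
\end{align}
The second equality is another integration by parts in $\bg$, which is independent of $(\bS,\bT)$. Since $\|\nabla\ell\|\le1$ and $\bK^\circ\succeq\epsilon I_n$, integrating over $\tau$ gives
\begin{align}\label{eq:Wbound}
\cW(\bX)\le\epsilon^{-1/2}\,\E\big[\|\bT-\bK^\circ\|_F\mid\bX\big]\,.
\end{align}

Taking $\Phi(\bS)=S_\nu$ in \eqref{eq:stein} shows that $\E[\bT\mid\bX]=\bar\bK$. Given $\bX$, the $p$ summands in $T_{\mu\nu}$ are independent and bounded by $c^2(a_i^*)^2$ in absolute value, so $\V(T_{\mu\nu}\mid\bX)\le3c^4(\bx_\mu\cdot\bx_\nu)^2/p$. Also $\sum_{\mu,\nu}\E(\bx_\mu\cdot\bx_\nu)^2=n+n(n+1)/d\le2n(1+n/d)$. With Lemma~\ref{lem:cov},
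\begin{align}
\E\|\bT-\bK^\circ\|_F^2\le\frac{6c^4n}p\Big(1+\frac nd\Big)+\E\|\bar\bK-\bK^\circ\|_F^2\le64c^4\,n\,\delta_n^2\,.
\end{align}
Averaging \eqref{eq:Wbound} over $\bX$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{sec:gen}
We start with a scalar estimate. If $F$ is independent of $Z$, $|F|\le B$ and $\lambda\in[0,1]$, then
\begin{align}\label{eq:lowsnr}
0\le\frac{\lambda}{2\Delta}\V(F)-\big[h(\sqrt\lambda F+\sqrt\Delta Z)-h(\sqrt\Delta Z)\big]\le C\lambda^2\,.
\end{align}
Indeed, with $\bar F=F-\E F$, the middle expression is the relative entropy of the law of $\sqrt\lambda\bar F+\sqrt\Delta Z$ with respect to $\cN(0,\Delta)$. It is at most the $\chi^2$ divergence, which equals $\E\exp(\lambda\bar F\bar F'/\Delta)-1$ for an independent copy $\bar F'$. This is at most $C\lambda^2$ because $\bar F\bar F'$ is bounded and centered.

Fix integers $0\le k\le m$, generate $N=m+1$ samples from \eqref{eq:model}, and write $F_\mu:=f(S_\mu;\bA_\mu)$. Keep $\hat Y_\mu:=Y_\mu$ for $\mu\le k$. Degrade the other responses with fresh standard Gaussian variables $Z'_\mu$:
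\begin{align}
\hat Y_\mu:=\sqrt\lambda\,Y_\mu+\sqrt{(1-\lambda)\Delta}\,Z_\mu'=\sqrt\lambda\,F_\mu+\sqrt\Delta\,\hat Z_\mu\,,\qquad k<\mu\le N\,,
\end{align}
where the $\hat Z_\mu$ are again i.i.d.\ standard Gaussian. Let $J(\lambda):=h(\hat\bY\mid\bX)$, and let $J^\circ(\lambda)$ be the same quantity for the GLM. The proof of Lemma~\ref{lem:entropy} is unchanged if $f$ is replaced by $\sqrt\lambda f$ in some coordinates. Thus Proposition~\ref{prop:W} gives
\begin{align}\label{eq:J}
|J(\lambda)-J^\circ(\lambda)|\le CN\delta_N\qquad\text{for all }\lambda\in[0,1]\,.
\end{align}

By the chain rule, $J(\lambda)-J(0)=\sum_{\mu>k}[h(\hat Y_\mu\mid\hat\bY_{<\mu},\bX)-h(\sqrt\Delta Z)]$. For $k<\mu\le N$, the observations $\hat\bY_{<\mu}$ contain $k$ of the original responses, and are obtained from at most $m$ of them using independent noise. Since the samples are exchangeable,
\begin{align}
\cE_m\le\Delta+\E\,\V(F_\mu\mid\hat\bY_{<\mu},\bX)\le\cE_k\,.
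\end{align}
Applying \eqref{eq:lowsnr} conditionally on $(\hat\bY_{<\mu},\bX)$, we obtain for $\lambda\in(0,1]$
\begin{align}
\cE_m-C\lambda\le\Delta+\frac{2\Delta\,(J(\lambda)-J(0))}{\lambda(N-k)}\le\cE_k\,.
\end{align}
The same holds for the GLM. With $\eta:=N\delta_N/(N-k)$, \eqref{eq:J} then shows that both $\cE_m-\cE_k^\circ$ and $\cE_m^\circ-\cE_k$ are at most $C(\lambda+\eta/\lambda)$. If $\eta\le1$, the choice $\lambda=\sqrt\eta$ bounds them by $C\sqrt\eta$. If $\eta>1$, that bound is trivial because all the errors lie in $[\Delta,\Delta+B^2]$.

Now take $(k,m)=(n-j,n)$ and $(k,m)=(n,n+j)$. In both cases $N-k=j+1$, $N\le3n$ and $\delta_N\le\sqrt3\,\delta_n$. Hence
\begin{align}
\cE^\circ_{n+j}-C\sqrt{\frac{n\delta_n}{j+1}}\le\cE_n\le\cE^\circ_{n-j}+C\sqrt{\frac{n\delta_n}{j+1}}\,.
\end{align}
Since $\cE^\circ_{n+j}\le\cE_n^\circ\le\cE^\circ_{n-j}$, the theorem follows.\qed

\appendix
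\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}
Use the same $(\bA_\mu,Z_\mu)_{\mu\le n}$, independent of $(\bS,\bS')$, for both vectors. Put $U_\mu=f(S_\mu;\bA_\mu)$, $U'_\mu=f(S'_\mu;\bA_\mu)$, $\bY=\bU+\sqrt\Delta\bZ$ and $\bY'=\bU'+\sqrt\Delta\bZ$. By A2),
\begin{align}
\|\bU\|,\|\bU'\|\le R:=B\sqrt n\,,\qquad\|\bY-\bY'\|=\|\bU-\bU'\|\le B\|\bS-\bS'\|\,.
\end{align}
The density $q$ of $\bY'$ satisfies
\begin{align}
-\log q(\by)=\frac n2\log(2\pi\Delta)+\frac{\|\by\|^2}{2\Delta}-\Lambda(\by)\,,\qquad\Lambda(\by):=\log\E\exp\Big(\frac{2\,\by\cdot\bU'-\|\bU'\|^2}{2\Delta}\Big)\,.
\end{align}
The exponent is $R/\Delta$-Lipschitz in $\by$, hence so is $\Lambda$. In particular $h(\bY')$ is finite, and by symmetry so is $h(\bY)$. Non-negativity of relative entropy gives $h(\bY)\le-\E\log q(\bY)$, while $h(\bY')=-\E\log q(\bY')$. Since $\E\|\bY\|^2-\E\|\bY'\|^2=\E[\|\bU\|^2-\|\bU'\|^2]\le2R\,\E\|\bU-\bU'\|$, we conclude that
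\begin{align}
h(\bY)-h(\bY')\le\frac{\E\|\bY\|^2-\E\|\bY'\|^2}{2\Delta}+\E[\Lambda(\bY')-\Lambda(\bY)]\le\frac{2RB}\Delta\,\E\|\bS-\bS'\|\,.
\end{align}
Exchanging $\bS$ and $\bS'$ gives the other inequality.\qed

\section{Proof of Lemma \ref{lem:sqrt}}\label{app:sqrt}
Let $(\bu_i)$ and $(\bv_j)$ be orthonormal eigenbases of $\bM$ and $\bN$, with eigenvalues $\alpha_i\ge0$ and $\beta_j\ge\epsilon$. Then
\begin{align}
\bu_i\cdot(\bM-\bN)\bv_j=(\alpha_i-\beta_j)\,\bu_i\cdot\bv_j=\big(\sqrt{\alpha_i}+\sqrt{\beta_j}\big)\;\bu_i\cdot\big(\sqrt\bM-\sqrt\bN\big)\bv_j\,.
\end{align}
The prefactor on the right is at least $\sqrt\epsilon$. Square and sum over $i,j$.\qed

\begin{thebibliography}{99}
\footnotesize
\bibitem{Goldt} S.~Goldt, B.~Loureiro, G.~Reeves, F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. The Gaussian equivalence of generative models for learning with shallow neural networks. \emph{Mathematical and Scientific Machine Learning}, PMLR 145, 2022.
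\bibitem{HuLu} H.~Hu and Y.~M.~Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans. Inf. Theory} 69, 2023.
\bibitem{CKZ} H.~Cui, F.~Krzakala and L.~Zdeborov\'a. Bayes-optimal learning of deep random networks of extensive-width. \emph{ICML}, 2023. arXiv:2302.00375.
\bibitem{CTB} F.~Camilli, D.~Tieplova and J.~Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635, 2023.
\bibitem{GLM} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.
\bibitem{CTBB} F.~Camilli, D.~Tieplova, E.~Bergamin and J.~Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577, 2025.
\bibitem{Maillard} A.~Maillard, E.~Troiani, S.~Martin, L.~Zdeborov\'a and F.~Krzakala. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. \emph{NeurIPS}, 2024.
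\bibitem{BCNPS} J.~Barbier, F.~Camilli, M.-T.~Nguyen, M.~Pastore and R.~Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv:2505.24849, 2025.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory} 62, 2016. arXiv:1504.04419.
\bibitem{BT} A.~Basteri and D.~Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. arXiv:2203.07379, 2022.
\bibitem{vHA} J.~L.~van Hemmen and T.~Ando. An inequality for trace ideals. \emph{Comm. Math. Phys.} 76, 1980.
\bibitem{DFS} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem{ElKaroui} N.~El Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.} 38, 2010.
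\bibitem{Chatterjee} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{NPR} I.~Nourdin, G.~Peccati and A.~R\'eveillac. Multivariate normal approximation using Stein's method and Malliavin calculus. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 2010. arXiv:0804.1889.
\bibitem{CFP} T.~A.~Courtade, M.~Fathi and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 2019. arXiv:1703.07707.
\bibitem{Favaro} S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin and G.~Peccati. Quantitative CLTs in deep neural networks. arXiv:2307.06092, 2023.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
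\bibitem{BGH} S.~G.~Bobkov, F.~G\"otze and C.~Houdr\'e. On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7, 2001.
\end{thebibliography}

\end{document}
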